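# Deep Angular Networks: Exact Bit Recovery from Grothendieck Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

An angular network replaces each inner product by the correlation of two random sign vectors of length $N$. It is trained by the Grothendieck gradient method (GGM), which backpropagates through the arcsine kernel. We prove that GGM, followed by one small least-squares step, recovers every bit of a planted network of any depth. The architecture may include residual connections, weight sharing and attention. We assume explicit nondegeneracy conditions, a warm start, and $N$ above a polynomial threshold. Then $O(\log N)$ iterations suffice, and the sample size, step size and radius of the warm start are all independent of $N$. We verify the conditions for almost every teacher in a family of Transformers of arbitrary depth. The least-squares step cannot be dropped: for a single neuron, GGM is asymptotically free of traps near the teacher if and only if a zonoid determined by the data is an ellipsoid. For one neuron with uniform inputs, we also prove exact recovery by GGM alone for every embedding matrix, including square ones.

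## 1 Introduction

Networks with one-bit weights and activations are trained with derivatives borrowed from a different, smooth network. The basic question about this practice is whether it solves the discrete problem. If a binary network produced the labels, does training find its bits?

The angular networks of Ahmed, Pourmand, Farooq, Awais and Aghasi [1] are a natural place to ask, because an identity ties their binary and smooth versions together. For unit vectors $w,h$ and a standard Gaussian vector $g$,

$$\mathbb E\big[\operatorname{sign}(g^\top w)\operatorname{sign}(g^\top h)\big]=\tfrac2\pi\arcsin(w^\top h)=:\mathcal K(w,h).\tag{1}$$

The forward pass averages $N$ such sign products, and the backward pass differentiates $\mathcal K$. The resulting direction is the *G-gradient*, and descent along it is GGM.

For one neuron in dimension $p$ with $n<p$ samples, [1] shows that, under a null-space condition, a G-gradient of size $O(1/(nN))$ certifies exact recovery. It also shows that a smoothed iteration drives a smoothed G-gradient to order $N^{-1/2}$. These two results do not meet, so exact recovery by training was not established even for one neuron. A theory for deep, residual and attention networks is posed there as an open direction.

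Depth adds a real obstacle. One wrong bit moves the output by order $1/N$, while every layer has quantization error of order $N^{-1/2}$. The wrong bit also flips activation signs downstream, and each flip can matter as much as the bit itself. Three observations overcome this.

1. Teacher and student share their embeddings, so their quantization errors cancel as they approach each other. GGM therefore contracts down to distance $O(1/N)$, where only $O(1)$ bits remain in doubt.
2. The effect of a bit is a rough function of its random hyperplane. This makes the effects of the doubtful bits linearly independent, with a polynomial bound.
3. Downstream flips on different samples come from different rows of the embeddings, so they average out.

To our knowledge, the outcome is the first exact recovery theorem for surrogate-gradient training of general deep architectures with binary weights and activations. For large $N$, it reduces the binary problem to approximate recovery in the continuous model. Appendix A compares it with earlier work and credits the tools we borrow.

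**Notations.** We set $\operatorname{sign}(0)=1$. Norms are Euclidean or operator norms unless marked. The constants $C,c>0$ are universal and may change between occurrences. For a unit vector $w$, let $\Pi_w^\perp=I-ww^\top$ and $u_w(h)=\Pi_w^\perp h/\|\Pi_w^\perp h\|$, with $u_w(\pm w)=0$. We extend $\mathcal K$ to be scale invariant in $w$, so that $\nabla_w\mathcal K(w,h)=\frac2\pi u_w(h)$ at unit $w\ne\pm h$. The slab of width $t$ around $w^\perp$ is $\mathrm{Sl}(w,t)=\{g:|g^\top w|\le t\|g\|\}$.

## 2 Core Idea and Theory

**Network Formulation.** The network has $L$ layers with independent standard Gaussian matrices $\mathcal G_\ell\in\mathbb R^{N\times p_\ell}$, where $p_\ell\ge3$. Each layer has one or more *neurons* $m$ with unit weights $w_m$, and we write $\theta=(w_m)_m$. Let $g_{mj}$ be row $j$ of the matrix of the layer containing $m$. The neuron stores the bits $b_{mj}(\theta)=\operatorname{sign}(g_{mj}^\top w_m)$.

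Each neuron is used by one or more *gates*, for instance once per token or image patch. A gate $k$ of neuron $m=m(k)$ in layer $\ell$ receives a unit vector $h_k$ and returns

$$\widehat{\mathcal K}_\ell(w_m,h_k)=\frac1N\sum_{j=1}^N b_{mj}\operatorname{sign}(g_{mj}^\top h_k).$$

The vector $h_k$ is a fixed function of the input $x$ and the gate values in earlier layers. The output $f_b(x)$, a scalar or a vector, is a fixed function of $x$ and all gate values. These fixed functions contain the activations, normalizations, skip connections and softmax operations.

Draw $x_1,\dots,x_n$ independently from a law $\mu$, independently of the matrices. A fixed teacher $\theta^\star$ with bits $b^\star=b(\theta^\star)$ supplies the labels $y_i=f_{b^\star}(x_i)$. Thus $b^\star$ solves

$$\underset{b_{mj}\in\{-1,1\}}{\text{minimize}}\quad\frac1{2n}\sum_{i=1}^n\|f_b(x_i)-y_i\|^2.\tag{2}$$

**The G-Gradient as an Exact Derivative.** Consider the network in which gate $k$ returns $\mathcal K(w_{m(k)},h_k)+\xi_k$. Denote its output by $F(\theta,\xi;x)$ and its gate inputs by $h_k(\theta,\xi;x)$. The continuous network is the case $\xi=0$.

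The binary network is the case $\xi=\xi(\theta,x)$, where $\xi_k(\theta,x)$ is the value of $\mathcal E_\ell:=\widehat{\mathcal K}_\ell-\mathcal K$ at gate $k$ in the binary forward pass. Backpropagating through every gate with the derivative of $\mathcal K$ gives

$$\tilde\nabla\mathcal L(\theta)=\frac1n\sum_{i=1}^n\partial_\theta F\big(\theta,\xi(\theta,x_i);x_i\big)^\top\big(f_{b(\theta)}(x_i)-y_i\big).\tag{3}$$

GGM computes $\theta_t-\eta\tilde\nabla\mathcal L(\theta_t)$ and rescales each weight to unit length to obtain $\theta_{t+1}$. Rescaling changes no bit. It is equivalent to running the unnormalized iteration of [1] with step $\eta\|w_m\|^2$ on neuron $m$.

**Conditions on the Continuous Teacher.** Write $h_k(x)$, $J(x)$ and $B_k(x)$ for $h_k$, $\partial_\theta F$ and $\partial_{\xi_k}F$ at $(\theta^\star,0;x)$. For a unit vector $a\perp w_m^\star$, define

$$\varphi_{m,a}(x)=\sum_{k:\,m(k)=m}B_k(x)\operatorname{sign}\big(a^\top h_k(x)\big).$$

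This is the first-order effect on the output of a bit whose row points along $a$. A single parameter $Q\ge20$ quantifies our conditions, none of which involves $N$.

- **(A1) Regularity.** The number of gates and every $p_\ell$ are at most $Q$. On the ball of radius $1/Q$ around $(\theta^\star,0)$, the maps $F$ and $h_k$ are $Q$-Lipschitz in $(\theta,\xi)$ and backpropagated Jacobians have norm at most $Q$. On the ball of some radius $r(x)$, backpropagation is exact and $F$ is $C^2$ with second derivative at most $Q/r(x)$. Finally, $\mu\{r(x)\le t\}\le Qt$ for all $t>0$.
- **(A2) Nonsingular information.** $\mathbb E\|J(x)v\|^2\ge\|v\|^2/Q$ whenever $v_m\perp w_m^\star$ for all $m$.
- **(A3) Distinguishable bits.** $\mathbb E\|\varphi_{m,a}(x)-\varphi_{m,a'}(x)\|^2\ge\angle(a,a')/Q$ for all $m$ and all unit $a,a'\perp w_m^\star$.
- **(A4) Spread.** Distinct neurons of a layer satisfy $\sin\angle(w_m^\star,w_{m'}^\star)\ge1/Q$. Also $\mu\{\sin\angle(h_k(x),v)\le t\}\le Qt$ for all gates $k$, unit vectors $v$ and $t>0$.

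The radius $r(x)$ accommodates ReLU kinks and the singularities of arcsine. Some condition like (A3) is needed for (2) to determine the bits. If a neuron's inputs lie in a narrow cone, two rows can be positive on all of it, and exchanging their bits changes no output. All four conditions survive an increase of $Q$. Section 4 verifies them for concrete networks.

### 2.1 GGM Convergence and Exact Recovery

**Convergence Below the Quantization Noise.** Uniform approximation of the gradient would locate the iterates only to within $O(N^{-1/2})$, a distance at which order $\sqrt N$ bits can be wrong. The cancellation between teacher and student gives much more.

**Theorem 2.1** (All but boundedly many bits)**.** *Assume (A1) and (A2). There are $R,s\le Q^C$, depending only on $Q$, such that for $n,N\ge Q^C$ the following holds with probability at least $1-5Q^{-2}$. For every $\eta\in(0,Q^{-2}]$ and every start with $\|\theta_0-\theta^\star\|\le Q^{-16}$,*

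$$\|\theta_t-\theta^\star\|\le\Big(1-\frac{\eta}{8Q}\Big)^t\|\theta_0-\theta^\star\|+\frac R{2N}\qquad\text{for all }t\ge0.$$

*For all $t\ge T:=\lceil8Q\eta^{-1}\log N\rceil$, we have $\|\theta_t-\theta^\star\|\le R/N$, and $b(\theta_t)$ differs from $b^\star$ in at most $s$ bits.*

**The Repair Step.** At the final iterate $\theta$, select the bits of small margin,

$$S(\theta)=\{(m,j):g_{mj}\in\mathrm{Sl}(w_m,R/N)\}.$$

One forward and backward pass on $x_i$ provides the gate inputs $\hat h_{ik}$ and the sensitivities $\tilde B_{ik}=\partial_{\xi_k}F(\theta,\xi(\theta,x_i);x_i)$. Form

$$\tilde\varphi_{mj}(x_i)=\sum_{k:\,m(k)=m}\tilde B_{ik}\operatorname{sign}(g_{mj}^\top\hat h_{ik}).$$

Using the first $n_0$ samples, solve

$$\underset{d\in\mathbb R^{S(\theta)}}{\text{minimize}}\quad\sum_{i\le n_0}\Big\|N\big(y_i-f_{b(\theta)}(x_i)\big)-\sum_{(m,j)\in S(\theta)}d_{mj}\tilde\varphi_{mj}(x_i)\Big\|^2,\tag{4}$$

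and replace each selected bit by $\operatorname{sign}(b_{mj}+d_{mj})$. Our main result is that this finishes the job.

**Theorem 2.2** (Exact recovery at any depth)**.** *Assume (A1)–(A4). There are $n_0,N_0\le Q^C$, depending only on $Q$, such that for $n\ge n_0$ and $N\ge N_0$ the following holds with probability at least $1-1/Q$. For every $\eta$ and $\theta_0$ as in Theorem 2.1 and every $t\ge T$, problem (4) at $\theta_t$ has at most $s$ unknowns and a unique solution, and the repaired bits equal $b^\star$ in every layer.*

The recovered network agrees with the teacher on every input. With $n=n_0$ and $\eta=Q^{-2}$, the cost is $Q^CN\log N$ arithmetic operations and $Q^C\log N$ passes through the fixed functions. In $N$, this is within a logarithm of the time needed to write down the answer.

**Arbitrary Starting Points.** Since the warm-start radius does not shrink with $N$, global behavior transfers from the continuous model.

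**Corollary 2.3.** *Assume (A1)–(A4), and take $n=n_0$ and $\eta=Q^{-2}$.*

*(a) Fix any $\theta_0$. Let $\mathcal D$ be the event that the same iteration for the continuous network, with labels $F(\theta^\star,0;x_i)$, converges to $\theta^\star$ through points where all operations are continuously differentiable. Then $2T$ steps of GGM from $\theta_0$, followed by repair, return $b^\star$ with probability at least $\mathbb P(\mathcal D)-1/Q-o(1)$ as $N\to\infty$.*

*(b) Among a number of uniformly random starts that depends on $Q$ but not on $N$, at least one returns $b^\star$ with probability at least $1-2/Q$. The best of these runs is then a global minimizer of (2).*

## 3 Anatomy of the Last Bits

**When Is Repair Necessary?** Consider a single neuron, $f_{b(w)}(x)=\widehat{\mathcal K}(w,x)$. On the tangent space $(w^\star)^\perp$, define

$$\phi(a)=\mathbb E\,|a^\top u_{w^\star}(x)|.$$

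This is the support function of a zonoid, which is an ellipsoid exactly when $\phi^2$ is a quadratic form. At distance $O(1/N)$ from $w^\star$, a violated hyperplane with normal $a$ pushes the iterate along $-\nabla\phi(a)$. Many such pushes average to a descent direction, but the last few need not.

**Theorem 3.1** (Ellipsoid dichotomy)**.** *Let $p\ge4$, and let $\mu$ have a density on $\mathbb S^{p-1}$ bounded above and away from zero.*

*(a) Suppose $\phi^2$ is a quadratic form. For every $\beta>0$ there are $r_0,\eta_0>0$ such that, for all large $n$ and $N$, the following holds with probability at least $1-\beta$. From every start within $r_0$ of $w^\star$, GGM with any step $\eta\in(0,\eta_0]$ reaches $b^\star$ in finitely many iterations and stops.*

*(b) Suppose it is not. There are $\beta_0,D_0>0$ such that, for all large $n$ and $N$, the following holds with probability at least $\beta_0$. Some nonempty open set within $D_0/N$ of $w^\star$ is invariant under GGM for every step $\eta\in(0,1]$ and contains no point with bits $b^\star$.*

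*(c) If $x=z/\|z\|$ with $z\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$, then case (a) occurs if and only if $\Pi_{w^\star}^\perp\Sigma\,\Pi_{w^\star}^\perp$ is a multiple of $\Pi_{w^\star}^\perp$.*

Thus the number $s$ in Theorem 2.1 cannot be replaced by zero, even for one neuron with normalized Gaussian inputs. Conditions (A1)–(A4) hold throughout Theorem 3.1, so for large enough $Q$ the repair step corrects the trapped iterates.

**Small Embedding Dimension.** For uniform inputs, GGM alone is exact at every $N$ and from an entire hemisphere.

**Proposition 3.2.** *Let $\mu$ be uniform on $\mathbb S^{p-1}$, $p\ge3$. Let the embedding be any fixed matrix with nonzero rows $g_j$, and suppose that some unit $w^\circ$ satisfies $b_j^\star g_j^\top w^\circ\ge\gamma\|g_j\|>0$ for all $j$. If $n\ge Cp(p+\log(1/\beta))/\gamma^2$, then the following holds with probability at least $1-\beta$. From every $w_0$ with $w_0^\top w^\circ\ge0$, GGM with $0<\eta\le c\gamma\sqrt p$ stops at $b^\star$ within $CN\sqrt p/(\eta\gamma)$ iterations.*

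One of $\pm w_0$ always qualifies. For an orthogonal or randomized Hadamard embedding with $N=p$, every sign vector has margin $\gamma=p^{-1/2}$.

## 4 Architectures and Discussion

**Angular Transformers.** The state consists of $\tau$ tokens $x^1,\dots,x^\tau\in\mathbb R^p$, initially of unit length. A block applies each of its neurons to each normalized token, producing a matrix $Z$ of gate values with $\tau$ rows. It then updates

$$x^t\leftarrow x^t+\kappa\|x^t\|\,\Psi^t(Z),$$

where $\Psi^t$ is row $t$ of $\Psi$. A feed-forward block has $p$ neurons and $\Psi(Z)=\operatorname{relu}(Z)$. An attention block, allowed when $\tau\ge2$, has $3p$ neurons and $\Psi(Z_1,Z_2,Z_3)=\operatorname{softmax}(Z_1Z_2^\top)Z_3$. Only the final state is observed.

**Proposition 4.1.** *Let $p\ge3$.*

*(a) There is $\kappa_0(p,\tau)>0$ with the following property. Take any $\kappa\in(0,\kappa_0]$, any finite sequence of blocks, and any input density on $(\mathbb S^{p-1})^\tau$ bounded above and away from zero. Then almost every teacher satisfies (A1)–(A4) for some finite $Q$.*

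*(b) Take $\tau=1$, uniform inputs and $L$ feed-forward blocks, with all pairs of teacher weights satisfying $\sin\angle\ge\Delta$. Put $M=pL/\Delta$. If $0<\kappa\le M^{-C}$, then (A1)–(A4) hold with $Q=(M/\kappa)^C$.*

By part (a) and Corollary 2.3, for almost every fixed teacher of this kind, program (2) can be solved to global optimality in time $O(N\log N)$, with any prescribed probability below one. In part (b), with $\kappa$ inverse polynomial, every bound in Theorem 2.2 is polynomial in width and depth.

These results separate two roles of identity (1). On average, it makes the G-gradient a descent direction, and this carries training to within a bounded number of bits in a general architecture. It does not control the force exerted by an individual bit, which depends on the convex geometry of the data. The repair step supplies that missing information from quantities that backpropagation already computes.

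## References

[1] A. Ahmed, S. Pourmand, R. Farooq, M. Awais, A. Aghasi. Angular networks: Low-bit learning from randomized similarity estimators. *NeurIPS*, 2026.

[2] A. Aghasi, N. Marshall, S. Pourmand, W. Whiting. G-Net: A provably easy construction of high-accuracy random binary neural networks. *NeurIPS*, 2025.

[3] J. Chen, M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

[4] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[5] A. Eamaz. Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260.

[6] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

[7] M. Friedlander, H. Jeong, Y. Plan, Ö. Yılmaz. NBIHT: An efficient algorithm for 1-bit compressed sensing with optimal error decay rate. arXiv:2012.12886.

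[8] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[9] H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.

[10] H. Martini, L. Montejano, D. Oliveros. *Bodies of Constant Width*. Birkhäuser, 2019.

[11] N. Matsumoto, A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. arXiv:2207.03427.

[12] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[13] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[14] W. Sethares, I. Mareels, B. Anderson, C. Johnson, R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. *IEEE Transactions on Circuits and Systems*, 35, 1988.

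[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A A Review of Recovery Guarantees for Low-Bit Training

G-Nets [2] convert a trained continuous network into a binary one using (1). Their guarantees concern approximation as $N$ grows. The training theory of [1] was described in Section 1.

For the straight-through estimator, Jeong, Xin and Yin [9] recover one planted binary filter in a two-layer network with known output weights and Gaussian inputs. In dimension $p$, they use $O(p^2)$ samples for the averaged iterate and $O(p^4)$ for the iterates to visit the teacher. Eamaz [4] proves that wide deep networks with rounded activations and real weights reach zero training loss. For deep networks with quantized weights, the convergence guarantee there compares the loss with that of the best last layer. Neither work needs a warm start, and neither recovers binary weights across several layers.

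Contraction to an error floor near $1/N$ is known for binary iterative hard thresholding and its relatives [7, 11, 3]. Lemma B.2 and the shape of estimate (9) are modeled on their restricted approximate invertibility condition. In those problems the bits are observed and one real vector is estimated. Here the bits are the unknowns, and they are seen only through later quantized layers.

Instability caused by a mismatch between signed and real features is classical in adaptive filtering [14], and appears for wide quantized networks in [5]. Theorem 3.1 identifies exactly when such a mismatch traps the last bits of a stable continuous problem. Its positive part and Proposition 3.2 adapt the perceptron argument [12]. Identifying weights through singularities, as in Proposition 4.1, is an idea used by Fefferman [6].

## B Proof of Theorem 2.1

### B.1 Auxiliary Lemmas

Let $v,v'$ be unit vectors and let $g\in\mathbb R^p$ be standard Gaussian. If $g^\top v$ and $g^\top v'$ have different signs, then $g\in\mathrm{Sl}(v,\|v-v'\|)$. The signs differ with probability $\angle(v,v')/\pi\le\|v-v'\|$. Moreover,

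$$\mathbb P\big(g\in\mathrm{Sl}(v,t)\big)\le C\sqrt p\,t,\qquad\mathbb P\big(g\in\mathrm{Sl}(v,t)\cap\mathrm{Sl}(v',t)\big)\le\frac{Cpt^2}{\sin\angle(v,v')}.\tag{5}$$

The first bound holds for $p\ge2$, and the second for $p\ge3$ and $t\le\frac18\sin\angle(v,v')$. Indeed, the one- and two-dimensional marginals of $g/\|g\|$ have densities $O(\sqrt p)$ and $O(p)$ within distance $1/2$ of the origin.

The next lemma combines the VC-dimension bound of [8], the VC law of large numbers [15, Section 8.3] and the bounded-differences inequality.

**Lemma B.1.** *Suppose a family of sets is defined by a fixed Boolean combination of boundedly many inequalities, each polynomial of bounded degree in $q$ real parameters. For $n$ independent samples from any law, with probability at least $1-e^{-t}$, every set's empirical frequency is within $C\sqrt{(q+t)/n}$ of its probability.*

**Lemma B.2** (Local cancellation)**.** *Let $\mathcal E=\widehat{\mathcal K}-\mathcal K$ for a Gaussian $N\times p$ matrix. Fix unit vectors $w_0,h_0$ and $\epsilon\in(0,1)$, and put*

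$$\rho=\sup_{w,h\in\mathbb S^{p-1}}\Big\{|\mathcal E(w,h)-\mathcal E(w_0,h_0)|-\epsilon\big(\|w-w_0\|+\|h-h_0\|\big)\Big\}.$$

*Then $\mathbb P\big(N\rho>Cp^2\epsilon^{-3}(1+t)\big)\le e^{-t}$ for all $t\ge0$.*

*Proof.* For an integer $j\ge0$, let $A_j=\mathrm{Sl}(w_0,2^j/N)\cup\mathrm{Sl}(h_0,2^j/N)$. By (5), $N\,\mathbb P(A_j)\le C\sqrt p\,2^j$. Consider the pairs with $\|w-w_0\|+\|h-h_0\|\le2^j/N$. For each, the function

$$f(g)=\operatorname{sign}(g^\top w)\operatorname{sign}(g^\top h)-\operatorname{sign}(g^\top w_0)\operatorname{sign}(g^\top h_0)$$

vanishes outside $A_j$.

Condition on which rows fall in $A_j$, and let $n_j$ be their number. These rows are independent with a common conditional law. By Lemma B.1, the sum of $f$ over them is within $C\sqrt{n_j(p+u)}$ of $n_j\mathbb E[f\mid A_j]$, uniformly in $f$. Bernstein's inequality gives $|n_j-N\mathbb P(A_j)|\le C(\sqrt{N\mathbb P(A_j)u}+u)$. Hence, with probability at least $1-3e^{-u}$, all these pairs satisfy

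$$N|\mathcal E(w,h)-\mathcal E(w_0,h_0)|\le C\Big(\sqrt{\sqrt p\,2^j(p+u)}+p+u\Big).$$

Take $u=t+j+2$, so that the failure probabilities sum to at most $e^{-t}$. By the arithmetic–geometric mean inequality and $j\le2\cdot2^{j/2}$, the right side is at most

$$\epsilon2^{j-2}+C\sqrt p\,(p+t+j)/\epsilon\le\epsilon2^{j-1}+Cp^2\epsilon^{-3}(1+t).$$

For each pair, use the smallest admissible $j$. ∎

### B.2 Main Proof of Theorem 2.1

We use five events, each failing with probability at most $Q^{-2}$. Put $r_0=Q^{-16}$, $\epsilon=Q^{-7}$ and $e=\theta-\theta^\star$, where $\|e\|\le r_0$. On sample $i$, let $\xi_i,\hat h_{ik}$ be the errors and gate inputs of the binary student. Let $\xi_i^\star,\hat h_{ik}^\star$ be those of the binary teacher.

**Cancellation across layers.** Our first event, supplied by Lemma B.1, is

$$\max_\ell\sup_{w,h}|\mathcal E_\ell(w,h)|\le Q^C/\sqrt N.\tag{6}$$

For $N\ge Q^C$ it gives $\|\xi_i\|,\|\xi_i^\star\|\le r_0$.

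If gate $k$ is in layer $\ell$, then $\hat h_{ik}^\star$ is independent of $\mathcal G_\ell$. So Lemma B.2 applies conditionally with base pair $(w_{m(k)}^\star,\hat h_{ik}^\star)$. Call the resulting nonnegative variable $\rho_{ik}$, and put $\rho_i=\sum_k\rho_{ik}$. By (A1),

$$|\xi_{ik}-\xi_{ik}^\star|\le\epsilon\big(\|e\|+Q\|e\|+Q\|\xi_i-\xi_i^\star\|\big)+\rho_{ik}.$$

Sum over the gates and use $Q^2\epsilon\le1/2$ to absorb the term containing $\|\xi_i-\xi_i^\star\|$. Simultaneously for all $\theta$ in the ball,

$$\|\xi_i-\xi_i^\star\|\le4Q^2\epsilon\|e\|+2\rho_i.\tag{7}$$

**Linearizing the G-gradient.** Let $J_i=J(x_i)$, let $\tilde J_i$ be the Jacobian in (3), and put $\omega_i=2Q\min\{1,2r_0/r(x_i)\}$. We use smoothness when $r(x_i)\ge2r_0$ and the Lipschitz bound otherwise. This gives $\|\tilde J_i-J_i\|\le\omega_i$ and

$$\|F(\theta,\xi_i;x_i)-F(\theta^\star,\xi_i^\star;x_i)-J_ie\|\le\omega_i\|e\|+Q\|\xi_i-\xi_i^\star\|.$$

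Let $H=\mathbb E[J^\top J]$, let $H_n$ be its empirical version, and let bars denote sample averages. Then

$$\|\tilde\nabla\mathcal L(\theta)-He\|\le\big(\|H_n-H\|+2Q\bar\omega+4Q^4\epsilon\big)\|e\|+2Q^2\bar\rho.\tag{8}$$

Splitting at $r(x)=\sqrt{r_0}$ gives $\mathbb E\omega_i\le4Q^2\sqrt{r_0}$. Lemma B.2 gives $\mathbb E\rho_i\le Q^C/N$. Since $\theta$ has at most $Q^2$ coordinates, $\mathbb E\|H_n-H\|_F^2\le Q^6/n$. Markov's inequality applied to these three quantities gives three more events, on which

$$\|\tilde\nabla\mathcal L(\theta)-He\|\le\frac{\|e\|}{8Q}+\frac{R}{16QN}\tag{9}$$

for a suitable $R\in[2,Q^C]$.

**Contraction.** The matrix $H$ annihilates the radial direction of each neuron. On the tangent space its spectrum lies in $[1/Q,Q^2]$. The radial part of $e$ has norm at most $\|e\|^2/2$, so

$$\|(I-\eta H)e\|\le\Big(1-\frac\eta{4Q}\Big)\|e\|.$$

Each update is orthogonal to its weight. Rescaling is therefore projection onto the unit ball, and it cannot increase the distance to $\theta^\star$. With (9),

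$$\|\theta_{t+1}-\theta^\star\|\le\Big(1-\frac\eta{8Q}\Big)\|\theta_t-\theta^\star\|+\frac\eta{8Q}\cdot\frac R{2N}.$$

When $R/N\le r_0$ the iterates stay in the ball, and the distance bounds follow.

**Counting bits.** If $\|e\|\le R/N$, every wrong bit lies in $S(\theta)$, and

$$S(\theta)\subseteq S^\star:=\{(m,j):g_{mj}\in\mathrm{Sl}(w_m^\star,2R/N)\}.$$

By (5), $\mathbb E|S^\star|\le CQ^{3/2}R$. Choose an integer $s\in[Q,Q^C]$ with $\mathbb E|S^\star|\le s/Q^2$. The fifth event is $|S^\star|\le s$. ∎

## C Proof of Theorem 2.2

### C.1 An Auxiliary Lemma

**Lemma C.1** (Bit features avoid subspaces)**.** *Assume (A1) and (A3). Let $V$ be a subspace of dimension at most $s$ in the space $L^2(\mu)$ of output-valued functions. If $a$ is a uniform unit vector orthogonal to $w_m^\star$, then for every $\sigma>0$,*

$$\mathbb P\big(\operatorname{dist}(\varphi_{m,a},V)\le\sigma\big)\le11Q^2s\sigma^2.$$

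*Proof.* By averaging, it suffices to prove the bound on each half great circle $a(t)$, $0\le t<\pi$. Let $q\le Q$ be the number of gates of $m$. Call $t$ bad if $\operatorname{dist}(\varphi_{m,a(t)},V)\le\sigma$.

Suppose there are bad points $t_0<\dots<t_{2qs}$ with consecutive gaps greater than $8Q\sigma^2$. Put $f_i=\varphi_{m,a(t_i)}-\varphi_{m,a(t_{i-1})}$. By (A3), $\|f_i\|_{L^2}^2>8\sigma^2$, whereas $\operatorname{dist}(f_i,V)^2\le4\sigma^2$. Writing $P_V$ for orthogonal projection, we get

$$\sum_{i=1}^{2qs}\frac{\|P_Vf_i\|_{L^2}^2}{\|f_i\|_{L^2}^2}>qs.\tag{10}$$

For fixed $x$ and $k$, the sign of $a(t)^\top h_k(x)$ changes at most once on $[0,\pi)$. Hence at most $q$ of the $f_i$ are nonzero at any $x$. For any unit $v\in L^2(\mu)$, Cauchy–Schwarz gives

$$\sum_i\frac{\langle v,f_i\rangle^2}{\|f_i\|_{L^2}^2}\le\sum_i\|v\,1_{\{f_i\ne0\}}\|_{L^2}^2\le q.$$

Summing over an orthonormal basis of $V$ contradicts (10). So the bad set is covered by $2qs$ intervals of length $16Q\sigma^2$. Dividing by $\pi$ proves the claim. ∎

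### C.2 Main Proof of Theorem 2.2

We keep the five events of Appendix B and add eight, each failing with probability at most $Q^{-2}$. Since $Q\ge20$, the total failure probability is at most $1/Q$. We show that repair succeeds simultaneously for all $\theta$ with $\|\theta-\theta^\star\|\le R/N$.

Write $n$ for $n_0$, and put $h_{ik}=h_k(x_i)$ and $B_{ik}=B_k(x_i)$. Call a quantity *negligible* if it is at most $(Qn)^CN^{-1/4}$. We first choose $n$ to be a large power of $Q$. We then choose $N_0$ to be a larger power, so that all negligible quantities are as small as required.

Let $a_{mj}=u_{w_m^\star}(g_{mj})$ and $\varphi_{mj}=\varphi_{m,a_{mj}}$. The vector $a_{mj}$ is uniform on the unit sphere of $(w_m^\star)^\perp$ and is independent of the event $(m,j)\in S^\star$. Pointwise, $\|\varphi_{mj}\|\le Q^2$.

**Step 1: General position.** Put $\delta=Q^{-5}n^{-2}$. The first five new events are as follows.

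1. $\max_{i\le n}\rho_i\le Q^C\log n/N$. This follows from Lemma B.2. By (7), $\|\xi_i-\xi_i^\star\|$ and $\|\hat h_{ik}-\hat h_{ik}^\star\|$ are then at most $R_1/N$, where $R_1=Q^C\log n$.
2. The numbers $r(x_i)$, $\sin\angle(h_{ik},w_{m(k)}^\star)$ and $\sin\angle(h_{ik},h_{i'k})$, for $i\ne i'$, all exceed $\delta$. This follows from (A1), (A4) and a union bound.
3. No row contributes to $S^\star$ for two different neurons. By (A4) and (5), the failure probability is at most $Q^C/N$.
4. For each gate $k$, no row of its layer lies in two of the slabs $\mathrm{Sl}(\hat h_{ik}^\star,R_1/N)$, $i\le n$.
5. $|a_{mj}^\top h_{ik}|>N^{-1/4}$ for all $(m,j)\in S^\star$, all gates $k$ of $m$, and all $i\le n$.

To justify the last two, note that (6) puts both $\hat h_{ik}$ and $\hat h_{ik}^\star$ within $Q^C/\sqrt N$ of $h_{ik}$. On event 2, the vectors $\hat h_{ik}^\star$, $i\le n$, therefore have pairwise sines at least $\delta/2$. They are independent of the matrix of gate $k$. By (5), the additional failure probability of event 4 is at most $CQ^2n^2R_1^2/(\delta N)$. That of event 5 is at most $\mathbb E|S^\star|\cdot CnQ^{3/2}N^{-1/4}/\delta$. Both are negligible.

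For $(m,j)\in S^\star$, the vector $g_{mj}/\|g_{mj}\|$ is within $4R/N$ of $a_{mj}$. Event 5 therefore gives

$$\operatorname{sign}(g_{mj}^\top\hat h_{ik})=\operatorname{sign}(a_{mj}^\top h_{ik})\qquad\text{whenever }m(k)=m.\tag{11}$$

By (A1) and event 2, $\|\tilde B_{ik}-B_{ik}\|$ is negligible. Hence so is $\|\tilde\varphi_{mj}(x_i)-\varphi_{mj}(x_i)\|$.

**Step 2: The residual is linear in the wrong bits, up to activation noise.** For a gate $k$ of neuron $m$ in layer $\ell$, put

$$\zeta_{ik}=\widehat{\mathcal K}_\ell(w_m,\hat h_{ik})-\mathcal K(w_m^\star,\hat h_{ik}).$$

Induction over layers gives $f_{b(\theta)}(x_i)=F(\theta^\star,\zeta_i;x_i)$. Since $\mathcal K(\cdot,h)$ is $1$-Lipschitz on the sphere, $\|\zeta_i-\xi_i^\star\|\le(R_1+QR)/N$.

Let $d^\star=b^\star-b(\theta)$, which is supported on $S(\theta)$. We have the exact identity

$$N(\zeta_{ik}-\xi_{ik}^\star)=-\sum_jd_{mj}^\star\operatorname{sign}(g_{mj}^\top\hat h_{ik})+\nu_{ik},\qquad\nu_{ik}:=N\big[\mathcal E_\ell(w_m^\star,\hat h_{ik})-\mathcal E_\ell(w_m^\star,\hat h_{ik}^\star)\big].$$

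In particular, $|\nu_{ik}|\le R_1+QR+2s$. Along the segment from $\xi_i^\star$ to $\zeta_i$, the derivative $\partial_{\xi_k}F$ differs from $B_{ik}$ by a negligible amount. With (11), we obtain

$$N\big(y_i-f_{b(\theta)}(x_i)\big)=\sum_{(m,j)\in S(\theta)}d_{mj}^\star\varphi_{mj}(x_i)-\sum_kB_{ik}\nu_{ik}+\text{negligible}.\tag{12}$$

**Step 3: The least-squares problem is well conditioned.** For each $(m,j)$, let $V_{mj}$ be the span of the features $\varphi_{m'j'}$, $(m',j')\in S^\star$, that come from rows other than $g_{mj}$. This subspace is independent of $g_{mj}$. Take $\sigma=1/(4sQ)$. By Lemma C.1,

$$\sum_{m,j}\mathbb P\big((m,j)\in S^\star,\ \dim V_{mj}\le s,\ \operatorname{dist}(\varphi_{mj},V_{mj})\le\sigma\big)\le11Q^2s\sigma^2\,\mathbb E|S^\star|\le Q^{-2}.$$

The sixth event is that none of these occurs. By event 3, each feature in $S^\star$ is then at distance more than $\sigma$ from the span of all the others. Thus $\|\sum d_{mj}\varphi_{mj}\|_{L^2}\ge\sigma\|d\|_\infty$. The population Gram matrix on $S^\star$ has smallest eigenvalue at least $\lambda:=\sigma^2/s\ge Q^{-C}$.

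These features are independent of the samples. Given the matrices, and when $|S^\star|\le s$, the empirical Gram matrix has expected squared Frobenius error at most $s^2Q^8/n$. For $n\ge Q^C$, our seventh event is that this error has norm at most $\lambda/4$. Passing to a principal submatrix and using Step 1, the empirical Gram matrix $\tilde\Gamma$ of the features in (4) satisfies

$$\tilde\Gamma\succeq(\lambda/2)I.\tag{13}$$

**Step 4: Activation noise averages out.** We claim that, on an eighth event,

$$\Big|\frac1n\sum_{i\le n}\langle\varphi_{m'j'}(x_i),B_{ik}\rangle\,\nu_{ik}\Big|\le Q^C\sqrt{\frac{\log n}n}+\text{negligible}\tag{14}$$

for all $(m',j')\in S^\star$, all gates $k$ and all $\theta$ under consideration.

Fix a gate $k$ in layer $\ell$ and any index $(m',j')$. Condition on the samples, on the matrices of layers below $\ell$, and on the row $g_{m'j'}$. This determines whether $(m',j')\in S^\star$. It also determines the vectors $\hat h_{ik}^\star$ and the coefficients $c_i=\langle\varphi_{m'j'}(x_i),B_{ik}\rangle$, which satisfy $|c_i|\le Q^3$. All rows of $\mathcal G_\ell$ except at most one remain independent Gaussians.

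We need only consider conditionings in which $S^\star$ has at most $s$ elements below layer $\ell$ and the $\hat h_{ik}^\star$ have pairwise sines at least $\delta/2$.

The student's gate inputs depend on $\theta$ only through its set $U$ of wrong bits below layer $\ell$. Since $U\subseteq S^\star$, there are at most $2^s$ possibilities. Each gives inputs $h_i^U$ determined by the conditioning. By event 1, we need only those $U$ with $\|h_i^U-\hat h_{ik}^\star\|\le R_1/N$ for all $i$. For such a set, define

$$\psi(g)=\frac1n\operatorname{sign}(g^\top w_{m(k)}^\star)\sum_{i\le n}c_i\big[\operatorname{sign}(g^\top h_i^U)-\operatorname{sign}(g^\top\hat h_{ik}^\star)\big].$$

By (1), the average in (14) equals $\sum_g(\psi(g)-\mathbb E\psi)$. Here the sum is over the rows of $\mathcal G_\ell$, and the expectation is over a fresh Gaussian vector.

Let $\psi_1$ equal $\psi$ on vectors lying in at most one of the slabs of event 4, and zero elsewhere. On event 4, $\psi=\psi_1$ at every row. By (5),

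$$N|\mathbb E\psi-\mathbb E\psi_1|\le CQ^4n^2R_1^2/(\delta N),$$

which is negligible. At most one sample contributes to $\psi_1(g)$, so

$$|\psi_1|\le2Q^3/n,\qquad\mathbb P(\psi_1\ne0)\le nR_1/N,\qquad N\,\mathbb E\psi_1^2\le4Q^6R_1/n.$$

The conditioned row, if it belongs to $\mathcal G_\ell$, contributes at most $4Q^3/n$. Bernstein's inequality for the other rows gives

$$\Big|\sum_g(\psi_1(g)-\mathbb E\psi_1)\Big|\le CQ^3\Big(\sqrt{R_1s/n}+s/n\Big)$$

with conditional probability at least $1-2e^{-4s}$. Take a union bound over $U$, over $k$, and over those $(m',j')$ that lie in $S^\star$. The total failure probability is at most $2^s\cdot Q\cdot\mathbb E|S^\star|\cdot2e^{-4s}\le Q^{-2}$. This proves (14).

**Step 5: Rounding.** By (13), problem (4) has a unique solution $d$. Its normal equations, together with (12) and (14), bound every entry of $\tilde\Gamma(d-d^\star)$ by $Q^C\sqrt{\log n/n}$ plus a negligible term. Therefore

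$$\|d-d^\star\|\le\frac{2\sqrt s}{\lambda}\Big(Q^C\sqrt{\frac{\log n}n}+\text{negligible}\Big).$$

Neither $s$ nor $\lambda$ depends on $n$ or $N$. Our choices of $n_0$ and then $N_0$ make the right side less than $1$. Since $b(\theta)+d^\star=b^\star$, rounding returns $b^\star$. ∎

## D Proof of Corollary 2.3

(a) Fix a sample in $\mathcal D$. The continuous iteration is within $Q^{-16}/2$ of $\theta^\star$ at some finite time $t_0$. By Lemma B.1, all $\mathcal E_\ell$ tend uniformly to zero in probability. By (3), continuity and induction, the first $t_0$ GGM iterates converge in probability to the continuous ones. For large $N$ we have $t_0\le T$. Theorem 2.2 is uniform over starting points, so it applies from time $t_0$. Dominated convergence over the samples gives the claim.

(b) A uniform start lies within $Q^{-16}$ of $\theta^\star$ with probability at least some $q(Q)>0$. Among $\lceil q(Q)^{-1}\log Q\rceil$ starts, one does so with probability at least $1-1/Q$. Apply Theorem 2.2. Runs selecting more than $s$ bits can be discarded. ∎

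## E Proof of Theorem 3.1

### E.1 Auxiliary Facts

For one neuron, define

$$\Lambda_n(w,a)=\frac1n\sum_iu_w(x_i)\operatorname{sign}(a^\top x_i),\qquad\Lambda(w,a)=\mathbb E\Lambda_n(w,a).$$

Almost surely no sample is orthogonal to a row. If $W$ is the set of wrong bits at $w$, then (3) becomes

$$\tilde\nabla\mathcal L(w)=\frac4{\pi N}\sum_{j\in W}\Lambda_n(w,-b_j^\star g_j).\tag{15}$$

Apply Lemma B.1 to the superlevel sets of $x\mapsto v^\top u_w(x)\operatorname{sign}(a^\top x)$, for unit $v$, and integrate over the level. With probability at least $1-e^{-t}$,

$$\sup_{w,a}\|\Lambda_n(w,a)-\Lambda(w,a)\|\le C\sqrt{(p+t)/n}.\tag{16}$$

We also use two classical results.

- **Blaschke's theorem** [10, Section 2.12]. The shadow boundary of a convex body in direction $v$ consists of its points on supporting lines parallel to $v$. In dimension at least three, if every shadow boundary lies in a hyperplane, then the body is an ellipsoid.
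- **Injectivity of the cosine transform** [13, Section 3.5]. An even continuous function $f$ on the sphere is determined by $a\mapsto\int|a^\top u|f(u)\,du$.

### E.2 Main Proof of Theorem 3.1

Conditions (A1)–(A4) hold for large $Q$. Indeed, $B=1$, $J=\frac2\pi u_{w^\star}(x)^\top$ and $\varphi_a(x)=\operatorname{sign}(a^\top x)$, and we may take $r(x)=c\sin\angle(x,w^\star)$. The density bounds give the required inequalities.

**The dynamics at scale $1/N$.** Put $d=p-1$, and write $w\propto w^\star+v/N$ with $v\perp w^\star$. Define

$$a_j=-b_j^\star u_{w^\star}(g_j),\qquad t_j=N|g_j^\top w^\star|/\|\Pi_{w^\star}^\perp g_j\|.$$

Then $-b_j^\star g_j$ is a positive multiple of $a_j-t_jw^\star/N$. Bit $j$ is wrong when $a_j^\top v>t_j$ and right when $a_j^\top v<t_j$.

The pairs $(a_j,t_j)$ are independent and identically distributed, with $a_j$ uniform and independent of $t_j$. The density of $t_j$, multiplied by $N$, converges to a positive constant uniformly on bounded subintervals of $(0,\infty)$.

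By dominated convergence, $\Lambda$ is continuous for $a\ne0$, and $\Lambda(w^\star,a)=\nabla\phi(a)$ for $a\perp w^\star$. Suppose $\|v\|$ and $|W|$ are bounded by fixed numbers. By (15) and (16), one GGM step takes the form

$$v'=v-\eta'\sum_{j\in W}\big(\nabla\phi(a_j)+\varepsilon_j\big),\qquad\eta'=4\eta/\pi.\tag{17}$$

Here $\max_j\|\varepsilon_j\|\to0$ in probability as $n,N\to\infty$, uniformly in such $v$ and in $\eta\le1$. The change of coordinates contributes only $O(\eta|W|/N^2)$, because $\tilde\nabla\mathcal L(w)\perp w$ and $\|w-w^\star\|=O(1/N)$.

**Part (a).** Write $\phi(a)^2=a^\top Aa$ with $A\succ0$, so that $\nabla\phi(a)=Aa/\phi(a)$. Apply Theorem 2.1 with $Q\ge3/\beta$. Every trajectory under consideration eventually satisfies $\|v\|\le2R$ and $|W|\le s$ at all later times.

Choose $t_{\min}>0$ so that all $t_j\ge t_{\min}$ with probability at least $1-\beta/3$. For $j\in W$, since $\phi(a_j)\le1$, we have $v^\top A^{-1}\nabla\phi(a_j)\ge t_{\min}$. For large $n$ and $N$, outside an event of probability $\beta/3$, equation (17) gives

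$$v'^\top A^{-1}v'\le v^\top A^{-1}v-\eta'|W|t_{\min}+4\eta'^2|W|^2\|A^{-1}\|.$$

For small $\eta$, the quadratic form decreases by at least $\eta't_{\min}/2$ whenever $W\ne\emptyset$. So $W$ becomes empty, and then (15) vanishes.

**Part (b): a direction in which forces can cancel.** The vector $\nabla\phi(a)$ is the unique point of the zonoid with outer normal $a$. So the shadow boundary in direction $v$ is $\{\nabla\phi(a):a\perp v,\ a\ne0\}$.

Suppose $\{\nabla\phi(a):a^\top v>0\}$ lies in a closed half-space through the origin. Since $\nabla\phi$ is continuous and odd, the shadow boundary lies in the bounding hyperplane. By Blaschke's theorem, this cannot happen for every $v$. Hence there is a unit $v_0$ such that

$$\text{the convex cone generated by }\{\nabla\phi(a):a^\top v_0>0\}\text{ is all of }(w^\star)^\perp.\tag{18}$$

**Building a trap.** For a finite measure $\varpi$ on pairs $(a,t)$, put

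$$V_\varpi(v)=\int\nabla\phi(a)\,1_{\{a^\top v>t\}}\,d\varpi.$$

Let $\varpi_1$ choose $a$ uniformly from the cap $\{a^\top v_0>2\delta_1\}$, and then $t$ uniformly within $\delta_1$ of $a^\top v_0$. For $\|v-v_0\|\le\delta_1$,

$$V_{\varpi_1}(v)=z_0+\frac{H_1(v-v_0)}{2\delta_1},\qquad z_0=\tfrac12\mathbb E\nabla\phi(a),\quad H_1=\mathbb E[\nabla\phi(a)a^\top].$$

The integrand of $H_1$ is even. As $\delta_1\to0$, $H_1$ tends to its average over the whole sphere, which is a positive multiple of $\mathbb E[u_{w^\star}(x)u_{w^\star}(x)^\top]\succ0$. Fix $\delta_1<1/4$ for which $H_1+H_1^\top\succ0$.

By (18), we can write $-z_0=\sum_i\alpha_i\nabla\phi(a^i)$ as a finite sum with $\alpha_i\ge0$ and unit vectors $a^i$ satisfying $v_0^\top a^i>0$. Choose $\delta\in(0,\delta_1]$ with $3\delta<\min_iv_0^\top a^i$. Let $\varpi_2$ spread mass $\alpha_i$ uniformly over the product of a tiny cap around $a^i$ and the interval $(0,\delta)$. On the ball $\|v-v_0\|\le\delta$, the field $V_{\varpi_2}$ is constant, and it is as close to $-z_0$ as we wish.

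Normalize $\varpi_1+\varpi_2$ to a probability measure $\varpi$. It is absolutely continuous on $\mathbb S^{d-1}\times(0,2)$, and for some $c_0\in(0,1)$,

$$\langle v-v_0,V_\varpi(v)\rangle\ge3c_0\qquad\text{on the shell }\delta/2\le\|v-v_0\|\le\delta.$$

Draw $q$ independent points from $\varpi$. Almost surely at most $d$ of their hyperplanes pass through any point. For large $q$, the uniform law of large numbers over half-spaces shows that, with positive probability, the empirical field satisfies the same inequality with $2c_0$, however ties are counted. So the $q$-tuples with this property have positive Lebesgue measure.

Now dilate $v$ and the offsets $t$ by a fixed factor $D$, which leaves the values of the field unchanged. Consider the event that exactly $q$ rows have $t_j<2D$ and that they form one of the dilated tuples. By the convergence of densities noted above, its probability tends to a positive limit.

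On this event, all other bits are right throughout the ball $\|v-Dv_0\|\le D\delta$. For large $n$ and $N$, we may also assume $\|\varepsilon_j\|\le c_0$ in (17), at arbitrarily small cost in probability. Every step then has length at most $3q$. On the dilated shell,

$$\|v'-Dv_0\|^2\le\|v-Dv_0\|^2-2\eta'qDc_0+4\eta'^2q^2.$$

Take $D>\max\{6q/\delta,3q/c_0\}$. Points on the shell move closer to the center, and points inside the shell cannot leave the ball in one step. So the open ball is invariant.

Every point of the shell has a wrong bit, since the field is nonzero there. The set of $v$ with all bits right is convex and contains the origin, which is outside the ball. It misses the shell, so it misses the ball.

**Part (c).** Let $\Sigma_0$ be the compression of $\Sigma$ to $(w^\star)^\perp$. The density of $u_{w^\star}(x)$ is proportional to $(u^\top\Sigma_0^{-1}u)^{-d/2}$. On the other hand, $\sqrt{a^\top Aa}$ is proportional to $\mathbb E|a^\top z'|$ for $z'\sim\mathcal N(0,A)$. In polar coordinates, this is a multiple of the cosine transform of $(u^\top A^{-1}u)^{-(d+1)/2}$.

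If $\phi(a)^2=a^\top Aa$, injectivity and homogeneity give the polynomial identity

$$(u^\top A^{-1}u)^{d+1}=\text{const}\cdot(u^\top\Sigma_0^{-1}u)^d\,\|u\|^2.$$

Positive definite quadratic forms in $d\ge2$ variables are irreducible over $\mathbb R$. Unique factorization forces $\Sigma_0\propto I$. The converse follows from rotational invariance. ∎

## F Proof of Proposition 3.2

For unit $a$, symmetry gives $\Lambda(w,a)=\alpha\,\Pi_w^\perp a$ for a scalar $\alpha$, and $\|\Lambda(w,a)\|\le C/\sqrt p$. Suppose $\sigma=\|\Pi_w^\perp a\|>0$. Write $x\propto z_0w+z$ with independent standard Gaussians $z_0\in\mathbb R$ and $z\in w^\perp$. Let $z_1$ be the coordinate of $z$ along $\Pi_w^\perp a$. Then

$$\alpha\sigma=\mathbb E\Big[\frac{|z_1|}{\|z\|}1_{\{|z_0\,a^\top w|<\sigma|z_1|\}}\Big]\ge\frac{c\sigma}{\sqrt p},$$

where we restricted to $|z_0|<\sigma$, $|z_1|\ge1$ and $\|z\|\le C\sqrt p$. Thus $\alpha\ge c/\sqrt p$.

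Suppose $w^\top w^\circ\ge0$ and bit $j$ is wrong. The vector $a=b_j^\star g_j/\|g_j\|$ satisfies $a^\top w\le0$, so

$$\langle w^\circ,\Pi_w^\perp a\rangle=a^\top w^\circ-(a^\top w)(w^\top w^\circ)\ge\gamma.$$

By (16) and the sample size, $\langle w^\circ,\Lambda_n(w,a)\rangle\ge c\gamma/\sqrt p$ and $\|\Lambda_n(w,a)\|\le C/\sqrt p$.

Let $f\in[1/N,1]$ be the fraction of wrong bits. By (15), the update $v=-\eta\tilde\nabla\mathcal L(w)$ satisfies $\langle w^\circ,v\rangle\ge c\eta f\gamma/\sqrt p$ and $\|v\|\le C\eta f/\sqrt p$. Since $v\perp w$, rescaling moves $w+v$ by at most $\|v\|^2/2$. For $\eta\le c\gamma\sqrt p$, each step with a wrong bit therefore increases $w^\top w^\circ$ by at least $c\eta\gamma/(N\sqrt p)$. This inner product cannot exceed $1$. ∎

## G Proof of Proposition 4.1

**Regularity and spread.** A block maps the token directions $h=(h^t)$ to the normalized vectors $h^t+\kappa\Psi^t(Z(h))$. It adds $\log\|h^t+\kappa\Psi^t\|$ to the logarithm of each token norm.

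The map $h\mapsto\Psi(Z(h))$ is bounded and Lipschitz, uniformly in the weights. For $\kappa\le\kappa_0(p,\tau)$, the direction map is therefore a small Lipschitz perturbation of the identity. It is bi-Lipschitz, and it is onto $(\mathbb S^{p-1})^\tau$ by invariance of domain. Three facts follow:

- The directions entering any block have a density bounded above and away from zero.
- The token norms are Lipschitz functions of those directions.
- The derivative of a block is invertible wherever it exists, since it is block triangular in directions and logarithmic norms.

Call a gate *regular* if its input is neither parallel nor orthogonal to its weight. The first derivatives of $\mathcal K$ are bounded, and its second derivatives are $O(1/\sin\angle)$. So (A1) holds with $r(x)$ a small multiple of

$$\min_k\min\big\{|h_k(x)^\top w_{m(k)}^\star|,\ \sin\angle(h_k(x),w_{m(k)}^\star)\big\}.$$

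The upper density bound gives the required tail bound for $r$. It also gives (A4) for almost every teacher.

**A witness point for each neuron.** Fix a neuron $m$ in block $\ell$, and use the directions entering that block as coordinates. Consider the point $(w_m^\star,h',\dots,h')$. Let $k_1,\dots,k_\tau$ be the gates of $m$.

At this point, no gate in blocks $\ell,\dots,L$ other than $k_1$ has an input that depends on its own weight. By Fubini's theorem, for almost every teacher and almost every $h'$, all these other gates are regular. The sensitivities $B_k$ of all gates in these blocks, including $k_1$, are then Lipschitz near the point.

We check that $B_{k_1}\ne0$ there. Since later blocks have invertible derivatives, it suffices that $\Psi$ has nonzero derivative in the value of $k_1$. For a feed-forward block this holds because $\operatorname{relu}'(1)=1$.

For attention, let $\mathsf q_t,\mathsf k_t,\mathsf v_t$ be the rows of $Z_1,Z_2,Z_3$. Since tokens $2,\dots,\tau$ have the same direction,

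$$\Psi^t=\mathsf v_2+\alpha_t(\mathsf v_1-\mathsf v_2),\qquad\alpha_t=\big(1+(\tau-1)e^{\mathsf q_t^\top(\mathsf k_2-\mathsf k_1)}\big)^{-1}.$$

Suppose $m$ computes coordinate $i$.

- For a value neuron, the derivative of $\Psi^1$ is $\alpha_1e_i$.
- For a query neuron, it is $\alpha_1(1-\alpha_1)(\mathsf k_{1i}-\mathsf k_{2i})(\mathsf v_1-\mathsf v_2)$.
- For a key neuron, the derivative of $\Psi^2$ is $\alpha_2(1-\alpha_2)\mathsf q_{2i}(\mathsf v_1-\mathsf v_2)$.

Each is nonzero for almost every $h'$. Fix such a witness point for each neuron.

**Condition (A2).** Let $v\ne0$ be tangent, and choose $v_m\ne0$ in the earliest possible block. We have

$$Jv=\frac2\pi\sum_kB_k\,u_{w_{m(k)}^\star}(h_k)^\top v_{m(k)}.$$

At the witness point of $m$, all terms except that of $k_1$ are continuous. Let the first token approach $w_m^\star$ from the directions $v_m$ and $-v_m$. The two limits of $Jv$ differ by $\frac4\pi\|v_m\|B_{k_1}\ne0$. So $Jv$ is nonzero on an open set, and $\mathbb E\|Jv\|^2>0$. Compactness gives (A2).

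**Condition (A3).** Put the uniform law on the product of caps of radius $\delta$ around the witness point. Let $\vartheta=\angle(a,a')$ and $D_t=\operatorname{sign}(a^\top h^t)-\operatorname{sign}(a'^\top h^t)$. These variables are independent.

Since $a,a'\perp w_m^\star$, symmetry of the first cap gives $\mathbb ED_1=0$ and $\mathbb ED_1^2=4\vartheta/\pi$. For every $t$, $D_t\ne0$ implies $|a^\top h^t|\le\vartheta$, so $\mathbb ED_t^2=O(\vartheta/\delta)$. Freezing the sensitivities at their witness values $B_{k_t}^0$ changes them by $O(\delta)$. Therefore

$$\Big\|\sum_tB_{k_t}D_t\Big\|_{L^2}\ge\|B_{k_1}^0\|\sqrt{4\vartheta/\pi}-O(\sqrt{\delta\vartheta}),$$

with constants independent of $a,a',\delta$. Fix a small $\delta$ and use the lower density bound. This proves part (a).

**Polynomial bounds.** In part (b), every composition of blocks has derivative within $CL\sqrt p\,\kappa$ of the identity. For $\kappa\le M^{-C}$, the direction maps have bi-Lipschitz constant at most $1+1/p$. The relative densities of all gate inputs then lie in $[1/3,3]$. The chain rule and the first paragraph of this appendix give (A1) and (A4) with $Q\le M^C$.

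Moreover, $\|B_k\|\ge\kappa/2$ whenever $h_k^\top w_{m(k)}^\star>0$. The part of that hemisphere on which $a$ and $a'$ disagree has uniform measure $\vartheta/(2\pi)$. This gives (A3) with $Q\le C/\kappa^2$.

For (A2), index the neurons by block $\ell$ and coordinate $i$, and define

$$(J^0v)_i=\frac2\pi\sum_\ell1_{\{x^\top w_{\ell i}^\star>0\}}\,u_{w_{\ell i}^\star}(x)^\top v_{\ell i}.$$

Every gate input is within $\epsilon=CL\sqrt p\,\kappa$ of $x$. Replacing it by $x$ changes $1_{\{h^\top w>0\}}u_w(h)$ by $O(\sqrt\epsilon)$, unless $|x^\top w|$ or $\sin\angle(x,w)$ is at most $\sqrt\epsilon$. That exception has probability $O(\sqrt{p\epsilon})$. Consequently,

$$\|\kappa^{-1}Jv-J^0v\|_{L^2}\le M^C\kappa^{1/4}\|v\|.\tag{19}$$

Scale $v$ so that its largest component $v_{\ell i}$ has norm one, and put $w=w_{\ell i}^\star$. Consider the reflected points $x_\pm=\sqrt{1-t^2}\,u\pm tw$, where $u$ is a uniform unit vector in $w^\perp$ and $0<t\le\delta=cM^{-2}$.

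With probability at least $3/4$, the $\ell$-th term of $(J^0v)_i$ differs by at least $c/\sqrt p$ between $x_+$ and $x_-$. Each other term differs by $O(\sqrt\delta)$, except with probability $O(\sqrt{p\delta}/\Delta)$, by (5). For a small enough constant in $\delta$, the whole sum therefore differs by at least $c/\sqrt p$ with probability at least $1/2$.

The band $|x^\top w|\le\delta$ has measure at least $c\delta$, and $\|v\|^2\le pL$. Hence $\|J^0v\|_{L^2}\ge M^{-C}\|v\|$. Together with (19), this proves (A2) when $\kappa$ is at most a sufficiently large negative power of $M$. ∎

## H Limitations

The deep theorems need $N$ to be at least a large polynomial in $Q$, and we have not optimized the exponents. Exact recovery at $N=p$ is proved here only for one neuron. Labels are noiseless, and the unquantized functions between layers are known.

The guarantee that is polynomial in $Q$ needs a warm start. In Corollary 2.3, the threshold for $N$ in part (a) and the number of restarts in part (b) need not be polynomial in $Q$. Proposition 4.1(a) gives no bound on $Q$, and the polynomial bound in part (b) requires small residual branches. Finally, Theorem 3.1(b) proves that traps exist with nonvanishing probability, but it does not estimate how often a random start reaches one.
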